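# Event-triggered control from data: inter-event times of optimal worst-case order for polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, De Persis, Bisoffi and Tesi [1] recently designed event-triggered controllers for $\dot x=A\zeta(x)+Bu$, with a known library $\zeta$, from rich noise-free data and a quadratic Lyapunov function. Under their assumptions, we give a scheme that computes three input values at a time, retains their estimates of the basin of attraction, and needs the Lyapunov inequality only on a subspace. For polynomial libraries of degree $p$ and a globally valid inequality, the guaranteed time between input updates from initial states of size $R$ improves from order $R^{-2(p-1)}$ to order $R^{-5(p-1)/4}$. For each $p\ge3$, we exhibit a plant covered by [1] on which no piecewise constant input achieves a better order. The same order is attained, together with input-to-state stability, from noisy data and under disturbances of known bound. This last result requires a known compact family of such models containing the plant, within which the model is refitted online.

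## 1. Introduction

An event-triggered controller holds its input until a condition on the state calls for an update. For a nonlinear plant, two guarantees matter most: the set of initial states that are brought to the origin, and the time that must elapse between updates.

Model-based designs usually emulate a continuous-time feedback and trigger on the sampling error [2] or on a Lyapunov function [3]. Others start from a control Lyapunov function [4]. Data-based designs for linear systems, including noisy ones, are given in [5]. Recent work treats the co-design of sparse and event-triggered controllers from noisy data [6], and model-free tracking for fully actuated systems [7].

The closest work is [1], which covers nonlinear systems spanned by a known library. Its Theorem 1 certifies an ellipsoid of initial states on which a quadratic function decreases, and gives a minimum inter-event time there. If $\lambda$ denotes the decay rate and $L$ the size of the derivatives of the dynamics, that time scales as $\lambda/L^2$. Noisy data and perturbed closed-loop dynamics are left open.

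Sampled inputs can be redesigned to follow a continuous-time motion more accurately, by correction terms [8] or by using several input values per period [9]. Matching moments of the input is also a known device in the discretization of control systems [10]. We combine these ideas with that of a sliding surface [11]. We are not aware of earlier work that determines the best possible order of the inter-event time in the setting of [1].

**Considered framework.** We keep the plant, the library and the zero-order hold of [1], and we use the Lyapunov function found there. The controller is different. It computes three input values from one state sample and applies them in turn. Every change of the input counts as an event.

**Contribution.**

- With the data of [1], Theorem 1 gives an inter-event time of at least $\lambda^{1/4}/(30L^{5/4})$, where $L$ bounds three scaled derivatives of the dynamics. An ellipsoid is certified as soon as the Lyapunov inequality holds on one central section of it.
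- Theorem 2 shows that the exponent $5/4$ is optimal in the worst case, for polynomial plants of any degree $p\ge3$. It applies to all piecewise constant inputs.
- Theorem 3 attains the same exponent with noisy data and bounded disturbances. It assumes a polynomial library, a known disturbance bound and a known compact family of globally certified models, but no rank condition on the data.

**Structure.** Section 2 states the problem and Section 3 constructs the input. Section 4 contains the three theorems. Section 5 revisits the examples of [1].

**Notation.** $|\cdot|$ is the Euclidean norm and $M^\dagger$ is the pseudoinverse of $M$. For $S\succ0$, let $\langle x,y\rangle_S:=x^\top Sy$, $|x|_S:=\langle x,x\rangle_S^{1/2}$ and $\mathbb B_r:=\{x:|x|_S\le r\}$, with $\mathbb B_\infty:=\mathbb R^n$. The norm of the $j$-linear map $D^jf(x)$ induced by $|\cdot|_S$ is $\|D^jf(x)\|_S$. The (essential) supremum norm of a signal is $\|\cdot\|_\infty$.

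## 2. Problem formulation

### 2.1. System and control objective

The plant is
$$\dot x=f(x)+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
The input is constant between the update times $0=t_0<t_1<\cdots$. We want the state to converge exponentially to the origin, with inter-event times $t_{j+1}-t_j$ as large as possible.

### 2.2. Scenario of interest

Neither $f$ nor $B$ is known. The two assumptions below are those of [1].

**Assumption 1.** $f=A\zeta$, where $A$ is an unknown matrix and $\zeta:\mathbb R^n\to\mathbb R^s$ is a known smooth map with $\zeta(0)=0$.

Offline samples of $u$, $\zeta(x)$ and $\dot x$ form the columns of matrices $U_0$, $Z_0$ and $X_1$. Until Section 4.3 they are free of noise, so $X_1=AZ_0+BU_0$.

**Assumption 2.** The rows of $W_0:=\begin{bmatrix}Z_0\\U_0\end{bmatrix}$ are linearly independent.

Under these assumptions,
$$[A\ \ B]=X_1W_0^\dagger. \tag{2}$$
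All quantities in Sections 3 and 4.1 can therefore be computed from the data.

## 3. Learning a feedback controller from data

### 3.1. Lyapunov inequality on a subspace

We require $S\succ0$, $\lambda>0$ and $R\in(0,\infty]$ such that
$$\langle x,f(x)\rangle_S\le-\lambda|x|_S^2\qquad\text{for all }x\in\mathbb B_R\text{ with }B^\top Sx=0. \tag{3}$$
This is the usual control Lyapunov inequality for $x^\top Sx$.

Write $\zeta=(x,Q(x))$ as in [1]. Both designs there return matrices $K$, $S\succ0$, $\Theta\succ0$, $\Phi$ and a set $\mathcal Y$ such that $F:=(A+BK)\zeta$ satisfies
$$2x^\top SF(x)\le-x^\top\Theta x+2x^\top\Phi Q(x)\qquad\text{on }\mathcal Y. \tag{4}$$
Theorem 1 of [1] certifies $\mathbb B_R$ if each of its nonzero points lies in $\mathcal Y$ and satisfies $2x^\top\Phi Q(x)<\frac12x^\top\Theta x$. For finite $R$ and triggering threshold $\sigma$, the inter-event time guaranteed there is
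$$\frac{\sigma}{(1+\sigma)\ell},\qquad 
\ell=\max\{\|A+BK\|,\|BK\|\}\ \max_{\mathbb B_R}\|D\zeta\|\ \sup_{\mathbb B_R\setminus\{0\}}\frac{|\zeta(x)|}{|x|}. \tag{5}$$
For a fixed design and a polynomial library of degree $p$, this is of order $R^{-2(p-1)}$.

**Lemma 1.** *If [1, Theorem 1] certifies $\mathbb B_R$, then (3) holds with $\lambda=\frac14\lambda_{\min}(S^{-1}\Theta)$.*

*Proof.* By (4), $\langle x,F(x)\rangle_S\le-\frac14x^\top\Theta x$ on $\mathbb B_R$. If $B^\top Sx=0$, then $\langle x,F(x)\rangle_S=\langle x,f(x)\rangle_S$. ∎

### 3.2. Moment-matching design

Let $\Pi$ be the $S$-orthogonal projector onto $\operatorname{im}B$. Its kernel is the subspace in (3). In general, a piecewise constant input cannot keep $\Pi x$ at zero. Three input values can, however, cancel its terminal value, its mean and its first moment.

Divide $[0,1]$ at the nodes $0,\frac13,\frac23,1$. Let $\chi$ be the continuous piecewise linear function with nodal values $1,-\frac56,\frac13,0$. Direct integration gives
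$$\int_0^1\chi\,dt=\int_0^1t\chi\,dt=0,\qquad |\chi|\le1,\qquad|\chi'|\le\tfrac{11}2.$$

Let $H_1,H_2$ be the hat functions at $\frac13,\frac23$. For a continuous vector-valued function $q$, let $b_q$ be $t\mapsto\int_0^tq$ minus its piecewise linear interpolant at the nodes. Define
$$\mathcal Gq:=b_q+H_1\int_0^1(9t-6)\,b_q\,dt+H_2\int_0^1(3-9t)\,b_q\,dt .$$

**Lemma 2.** *The linear operator $\mathcal G$ has the following properties.*

*(i) $\mathcal Gq$ vanishes at $0$ and $1$, and $\int_0^1\mathcal Gq\,dt=\int_0^1t\,\mathcal Gq\,dt=0$.*

*(ii) $\|\mathcal Gq\|_\infty\le\|q\|_\infty$. If $q$ is $C^1$, then also $\|\mathcal Gq\|_\infty\le\|q'\|_\infty/20$.*

*(iii) $(\mathcal Gq)'-q$ is constant on each third of $[0,1]$, with norm at most $\frac72\|q\|_\infty$.*

*Proof.* Item (i) follows from $\int H_1=\int H_2=\frac13$, $\int tH_1=\frac19$ and $\int tH_2=\frac29$.

Linear interpolation with mesh $\frac13$ gives $\|b_q\|_\infty\le\|q\|_\infty/6$ and $\|b_q\|_\infty\le\|q'\|_\infty/72$. The coefficients of $H_1$ and $H_2$ have norm at most $\frac52\|b_q\|_\infty$. Hence $\|\mathcal Gq\|_\infty\le\frac72\|b_q\|_\infty$, which gives (ii).

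On each third, $b_q'-q$ is minus the mean of $q$. The hat terms have constant slope of norm at most $15\|b_q\|_\infty\le\frac52\|q\|_\infty$. This gives (iii). ∎

We now define the time over which the three values are applied. For $r\ge0$, with $r^0:=1$, set
$$L(r):=\max\Big\{\lambda,\ \max_{j=1,2,3}\ \max_{\mathbb B_{1.2r}}r^{j-1}\|D^jf\|_S\Big\},\qquad 
T_a(r):=\frac{\min\{\frac1{10},(\lambda/L(r))^{1/4}\}}{L(r)}. \tag{6}$$

A second choice uses only first derivatives. Suppose a gain $K$ is given and $F=(A+BK)\zeta$ satisfies $\langle x,F(x)\rangle_S\le-\lambda|x|_S^2$ on all of $\mathbb B_{1.2r}$. Let $L_1(r)$ be the largest of $\lambda$ and the maxima of $\|Df\|_S$ and $\|DF\|_S$ on that set, and put
$$T_b(r):=\frac{\min\{\frac1{10},(\lambda/(40L_1(r)))^{1/3}\}}{L_1(r)}. \tag{7}$$
Otherwise put $T_b(r):=0$. The function $\bar T:=\max\{T_a,T_b\}$ is positive and nonincreasing.

**Proposition 1.** *Let (3) hold. Let $x_0\in\mathbb B_R$, $r:=|x_0|_S$ and $0<T\le\bar T(r)$. There are values $u^1,u^2,u^3$ which, applied on the successive thirds of $[0,T]$, give a solution of (1) from $x_0$ with*
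$$\max_{[0,T]}|x(t)|_S\le1.2r,\qquad |Bu^i|_S\le\frac{6r}T,\qquad 
|x(T)|_S\le\Big(e^{-\lambda T/2}-\frac{\lambda T}8\Big)r. \tag{8}$$
*They are obtained from the fixed point of the contraction (9) below.*

*Proof.* If $r=0$, take $u^i=0$. Otherwise, let $L:=L(r)$ if $T\le T_a(r)$ (case a), and $L:=L_1(r)$ if not (case b).

Rescale time by $T$ and the state by $r$. Replace $f$ by $f(r\,\cdot)/(Lr)$, and likewise $F$. In this proof, all norms and inner products are those of $S$. The system becomes
$$x'=\vartheta f(x)+v,\qquad t\in[0,1],\qquad |x_0|=1,$$
where $\vartheta:=LT\le\frac1{10}$ and $v:=TBu/r$. We have $\|Df\|\le1$ on $\mathbb B_{1.2}$. Put
$$a:=\lambda T\le\vartheta,\quad z:=\Pi x,\quad w:=(I-\Pi)x,\quad g:=(I-\Pi)f.$$

*Construction.* Consider the equation
$$x(t)=w_0+\chi(t)z_0+\vartheta\int_0^tg(x)+\vartheta\,\mathcal G[\Pi f(x)](t) \tag{9}$$
on continuous functions with $\|x\|_\infty\le1.2$. We have $|w_0+\chi z_0|\le1$, and the last two terms are orthogonal. By Lemma 2(ii), the right side has norm at most $1+1.2\sqrt2\,\vartheta<1.2$ and is a contraction with factor $\sqrt2\,\vartheta$. Let $x$ be its fixed point.

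By Lemma 2(iii), $v:=x'-\vartheta f(x)$ lies in $\operatorname{im}B$ and is constant on each third. Moreover, $|v|\le\frac{11}2+\frac72(1.2)\vartheta\le6$. Taking $u=(r/T)B^\dagger v$ proves the first two bounds in (8). By Lemma 2(i),
$$z(1)=0,\qquad\int_0^1z\,dt=\int_0^1tz\,dt=0. \tag{10}$$

*Size of $z$.* Let $y'=\vartheta g(y)$ with $y(0)=w_0$. This solution stays in $\ker\Pi$, and (3) gives $|y(t)|\le e^{-at}|w_0|$. In particular, $|y'|\le\vartheta$.

Put $Z:=\|z\|_\infty$ and $E:=\|x-y\|_\infty$. Since $\|w-y\|_\infty\le\vartheta E$, we have $E\le\frac{10}9Z$. In the last term of (9), split $f(x)$ as $f(y)+(f(x)-f(y))$. Lemma 2(ii) gives $Z\le|z_0|+\vartheta^2/20+\vartheta E$. Therefore
$$Z\le\tfrac98\big(|z_0|+\tfrac{\vartheta^2}{20}\big),\qquad Z^2\le3|z_0|^2+\tfrac{\vartheta^4}{100}. \tag{11}$$

*Case a.* Here also $\|D^2f\|,\|D^3f\|\le1$. Put $\xi:=w-y$ and $M(t):=Dg(y(t))$. Then
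$$\xi'=\vartheta\big(M\xi+Mz+\Delta\big),\qquad|\Delta|\le\tfrac12E^2\le\tfrac{50}{81}Z^2 .$$
Let $\Psi'=-\vartheta\Psi M$ with $\Psi(1)=I$, so that $\|\Psi\|\le e^\vartheta\le1.2$. Variation of constants gives
$$\xi(1)=\vartheta\int_0^1\Psi(Mz+\Delta)\,dt.$$

Since $|y'|\le\vartheta$ and $|y''|\le\vartheta^2$, we have $\|M\|\le1$, $\|M'\|\le\vartheta$ and $\|M''\|\le2\vartheta^2$. Hence
$$(\Psi M)''=\Psi\big(M''-2\vartheta MM'-\vartheta M'M+\vartheta^2M^3\big)$$
has norm at most $7.2\vartheta^2$. By (10), the affine Taylor polynomial of $\Psi M$ at $t=\frac12$ contributes nothing to $\int\Psi Mz$. The remainder contributes at most $7.2\vartheta^2Z/24$. Using (11),
$$|\xi(1)|\le\vartheta\big(\tfrac13\vartheta^2Z+\tfrac34Z^2\big)\le\vartheta\big(Z^2+\tfrac19\vartheta^4\big)\le3\vartheta|z_0|^2+\tfrac18\vartheta^5 .$$

Now $\vartheta^5\le a$ by (6), $|w_0|\le1-\frac12|z_0|^2$, and $x(1)=y(1)+\xi(1)$. Since $e^{-a}\ge0.9$,
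$$|x(1)|\le e^{-a}\big(1-\tfrac12|z_0|^2\big)+0.3|z_0|^2+\tfrac a8\le e^{-a}+\tfrac a8 .$$
The last bound in (8) follows from $e^{-a/2}-e^{-a}\ge0.45a$.

*Case b.* Since $F-f$ takes values in $\operatorname{im}B$,
$$(|w|^2)'=2\vartheta\langle x-z,F(x)\rangle\le-2a|w|^2-2\vartheta\langle z,F(x)\rangle .$$
We have $|w-w_0|\le1.2\vartheta$, so $|w|^2\ge0.76-|z_0|^2$. By (10), we may replace $F(x)$ by $F(x)-F(w_0)$ when integrating the last term. This gives
$$|x(1)|^2\le1-|z_0|^2-2a\big(0.76-|z_0|^2\big)+2\vartheta Z(Z+1.2\vartheta).$$
Insert (11), $a\le\vartheta\le0.1$ and $2.7\vartheta^2|z_0|\le0.2|z_0|^2+9.2\vartheta^4$. The terms in $|z_0|^2$ cancel, leaving
$$|x(1)|^2\le1-1.52a+10\vartheta^4.$$
By (7), $10\vartheta^4\le a/4$. Thus $|x(1)|\le1-\frac58a\le e^{-a/2}-\frac a8$. ∎

## 4. Learning a triggering policy from data

### 4.1. Lyapunov threshold

We call $[t_{3k},t_{3k+3})$ the $k$-th *frame* and write $x_k:=x(t_{3k})$. Set $T_k:=\bar T(|x_k|_S)$. The values of Proposition 1 are applied at
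$$t_{3k},\qquad t_{3k+1}:=t_{3k}+T_k/3,\qquad t_{3k+2}:=t_{3k}+2T_k/3.$$
The third value is held until a decreasing threshold, in the spirit of [3], is crossed:
$$t_{3k+3}:=\inf\big\{t\ge t_{3k}+T_k:\ |x(t)|_S>e^{-\lambda(t-t_{3k})/2}|x_k|_S\big\}, \tag{12}$$
with $\inf\emptyset=\infty$.

**Theorem 1.** *Let Assumptions 1–2 and (3) hold. For each $x(0)\in\mathbb B_R$, with $r:=|x(0)|_S$, the closed-loop solution exists for all $t\ge0$ and has the following properties.*

*(a) All inter-event times satisfy*
$$t_{j+1}-t_j\ \ge\ \frac{\bar T(r)}3\ \ge\ \frac{\lambda^{1/4}}{30\,L(r)^{5/4}}.$$

*(b) $|x(t)|_S\le1.3\,e^{-\lambda t/2}r$ for all $t\ge0$. Thus $\mathbb B_R$ lies in the basin of attraction. This applies in particular to every ellipsoid certified by [1, Theorem 1].*

*(c) Suppose $R=\infty$ and $\zeta$ is polynomial of degree $p\ge2$. There are $c,C>0$, independent of $x(0)$, such that the inter-event times are at least $c(1+r)^{-5(p-1)/4}$, and $\mathbb B_1$ is reached after at most $C(1+r)^{5(p-1)/4}$ updates.*

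*Proof.* Suppose $x_k\in\mathbb B_r$. By Proposition 1, the solution exists up to $t_{3k}+T_k$ and does not exceed the threshold at that time. By (12), it does not exceed it before $t_{3k+3}$ either, so it cannot escape. Consequently,
$$|x_{k+1}|_S\le e^{-\lambda(t_{3k+3}-t_{3k})/2}|x_k|_S .$$
By induction, $|x_k|_S\le e^{-\lambda t_{3k}/2}r$ and $T_k\ge\bar T(r)$ for every $k$. This proves (a) and excludes an accumulation of updates. Item (b) follows from (8), the inequality $1.2e^{\lambda T_k/2}\le1.2e^{0.05}<1.3$, and Lemma 1.

In (c), $L(r)=O((1+r)^{p-1})$, so the first claim follows from (a). At most $1+2\ln2/(\lambda\bar T(2^i))$ frames start with $2^{i-1}<|x_k|_S\le2^i$. Summing over $1\le i\le\lceil\log_2(1+r)\rceil$ proves the second claim. ∎

### 4.2. Optimality of the inter-event times

Fix $p\ge3$ and put $\nu:=p-1$. Identify $\mathbb C$ with $\mathbb R^2$. Consider the plant with state $x=(\rho,w,z)\in\mathbb R\times\mathbb C\times\mathbb C$ and input $u\in\mathbb C$:
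$$\begin{aligned}
\dot\rho&=(-1+\rho^{\nu-2}|z|^2)\,\rho,\\
\dot w&=(-1+\rho^{\nu-2}|z|^2+\mathrm i\rho^\nu)\,w,\\
\dot z&=\mathrm i\rho^\nu w+u .
\end{aligned} \tag{13}$$
Take the library $\zeta=(x,Q(x))$ of degree $p$ with
$$Q(x)=\big(\rho^{\nu-1}|z|^2,\ \ \rho^\nu w,\ \ \rho^{\nu-2}|z|^2w,\ \ \rho^{\nu-2}(\rho^2+|w|^2)z\big).$$

**Theorem 2.** *The following holds for the plant (13).*

*(a) With data satisfying Assumption 2, [1, Theorem 1] certifies every ball, with $S=I$. Condition (3) holds with $\lambda=1$ and $R=\infty$.*

*(b) Let $r$ be sufficiently large. Any piecewise constant input that steers $x(0)=(r,r,0)$ into the unit ball makes at least $\frac1{14}(r/e)^{5(p-1)/4}$ updates. One of its inter-event times is at most $14(e/r)^{5(p-1)/4}$.*

Item (b) places no restriction on the size of the input, the overshoot or the time taken. Hence neither exponent in Theorem 1(c) can be improved for $p\ge3$.

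*Proof.* For (a), take
$$u=-z-\mathrm i\rho^\nu w-\rho^{\nu-2}(\rho^2+|w|^2)z.$$
The closed loop is $F(x)=-x+\Phi Q(x)$ with $x^\top\Phi Q(x)=0$. So (4) holds on $\mathbb R^5$ with $S=I$ and $\Theta=2I$, and (3) holds with $\lambda=1$.

The linearization design of [1] minimizes the norm of the closed-loop coefficient of $Q$, subject to a Lyapunov inequality for the linear part. Here the rows of $\Phi$ are orthogonal and $\|\Phi\|=\sqrt2$. The rows for $w$ do not depend on the gain and already have this norm. The chosen gain therefore solves that program, which proves (a).

For (b), note that $\rho$ and $|w|$ solve the same scalar linear equation, so $\rho=|w|>0$. With $\eta:=\rho^{\nu-2}|z|^2\ge0$,
$$\tfrac d{dt}\ln\rho=\eta-1. \tag{14}$$
Put $h:=7(e/r)^{5\nu/4}$. We claim that, for large $r$,
$$\int_I\eta\,dt\ge2h \tag{15}$$
on every interval $I$ of length $h$ on which $u$ is constant and $r/e\le\rho\le r$.

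Suppose not. Shift time so that $I=[0,h]$, and write $w_0$ and $\omega$ for the values of $w$ and $\rho^\nu$ at its left endpoint. As $r\to\infty$, the quantities $h$, $\omega h$ and $1/\omega$ tend to zero uniformly. The constants in $O(\cdot)$ below depend only on $\nu$.

By (14), $|\ln(\rho(t)/|w_0|)|\le2h$ on $I$. Thus $\rho^\nu=\omega(1+O(h))$, and the argument of $w$ advances by $\omega t+O(h)$. It follows that
$$\rho^\nu w=\omega w_0\big(1+\mathrm i\omega t+O(\omega^2h^2+h)\big).$$
Integrating the last equation of (13) gives, for some $\alpha_0,\alpha_1\in\mathbb C$,
$$z(t)=\alpha_0+\alpha_1t-\tfrac12\omega^2w_0t^2+O\big(|w_0|\omega^2h^2(\omega h+1/\omega)\big).$$
The root-mean-square distance on $[0,h]$ from $t^2$ to the affine functions is $h^2/\sqrt{180}$. For large $r$, the root mean square of $z$ is therefore at least $|w_0|\omega^2h^2/30$. Hence
$$\frac1h\int_I\eta\,dt\ge\frac{(r/e)^{5\nu}h^4}{900}=\frac{2401}{900}>2.$$
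This contradiction proves (15).

Let $t''$ be the first time at which $\rho=r/e$, and let $t'$ be the last earlier time at which $\rho=r$. Then $r/e\le\rho\le r$ on $[t',t'']$. With $D:=t''-t'$, (14) gives $\int_{t'}^{t''}\eta=D-1$, so $D\ge1$.

Suppose the updates divide $[t',t'']$ into $N$ pieces. These contain nonoverlapping intervals of length $h$ whose total length is at least $D-Nh$. By (15), $2(D-Nh)\le D-1$. For $h\le\frac14$, this yields $N-2\ge D/(2h)$.

Thus $[t',t'']$ contains at least $D/(2h)\ge1/(2h)$ complete inter-event intervals, and their mean length is at most $2h$. ∎

### 4.3. Noisy data and perturbed closed-loop dynamics

Now let $\dot x=A\zeta(x)+Bu+d$, with $d$ measurable, and allow noise in the offline data. The state is still measured exactly during operation. Identity (2) is lost, and we replace Assumption 2 by the following one.

**Assumption 3.** The library is polynomial of degree $p=\nu+1\ge2$, and a bound $\bar\delta\ge\|d\|_\infty$ is known. We also know $\lambda>0$ and a compact set $\mathcal F$ of triples $(\hat A,\hat B,S)$, one of which has $(\hat A,\hat B)=(A,B)$. In every triple, $S\succeq I$, $\hat B$ has full column rank, and $(\hat A\zeta,\hat B)$ satisfies (3) with $R=\infty$.

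For example, suppose $X_1=[A\ B]W_0+D_0$ with $\|D_0\|\le\delta_0$. Take all triples that satisfy (3) globally together with
$$\|X_1-[\hat A\ \hat B]W_0\|\le\delta_0,\quad\|[\hat A\ \hat B]\|\le b_0,\quad\hat B^\top\hat B\succeq I/b_0,\quad I\preceq S\preceq b_0I.$$
This set is compact. If $B$ has full column rank and the plant satisfies (3) globally, it contains the plant for large $b_0$. No smallness of $\delta_0$ and no rank condition on $W_0$ are needed.

We refit the model whenever the state fails to decrease. This idea comes from regulation-triggered adaptive control [12], whose stability results concern undisturbed plants with continuously updated inputs. Selecting models that explain noisy observations, and counting their failures, follows [13].

Start from any triple in $\mathcal F$. In each frame, apply Proposition 1 and (12) to the current triple, with
$$T_k:=c_0(1+\bar\delta+|x_k|)^{-5\nu/4}.$$
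Call the frame a *miss* if the strict inequality in (12) already holds at $t_{3k}+T_k$. For $t\in[t_{3k},t_{3k}+T_k]$, define
$$y(t):=\frac{x(t)-x_k}{T_k},\qquad\varphi(t):=\frac1{T_k}\int_{t_{3k}}^t\begin{bmatrix}\zeta(x)\\u\end{bmatrix}.$$
After a miss, store a pair $(y(t),\varphi(t))$ that maximizes the residual $|y(t)-[\hat A\ \hat B]\varphi(t)|$. Then switch to a triple in $\mathcal F$ that minimizes the largest residual over all stored pairs.

**Theorem 3.** *Let Assumptions 1 and 3 hold. There are $c_0,c,C,\mu>0$, depending only on $\zeta$, $\mathcal F$, $\lambda$ and $\bar\delta$, such that for every $x(0)\in\mathbb R^n$ the solution exists for all $t\ge0$ and satisfies:*

*(a) $t_{j+1}-t_j\ge c(1+|x(0)|)^{-5(p-1)/4}$ for all $j$;*

*(b) $|x(t)|\le Ce^{-\mu t}|x(0)|+C\|d\|_\infty$ for all $t\ge0$.*

*Proof.* Put $\delta:=\|d\|_\infty$, $\bar s:=s+m$ and $\kappa:=\max_{\mathcal F}\|S\|^{1/2}$.

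*One frame.* The bound $L(r)=O((1+r)^\nu)$ is uniform over $\mathcal F$, so Proposition 1 applies if $c_0\le1$ is small enough. By (8) and compactness, $|u|\le c_u|x_k|/T_k$, with $c_u$ independent of $c_0$. Set
$$\alpha:=2\max\Big\{\kappa,\ 1+c_u\max_{\mathcal F}\|\hat B\|\Big\}.$$
Reduce $c_0$ so that, for every triple and every $x_k$, we have $T_k\|\hat AD\zeta(x)\|\le\frac14$ whenever $|x|\le\alpha(|x_k|+\bar\delta)$.

As long as the running maximum $X$ of $|x|$ is at most $\alpha(|x_k|+\delta)$, integration of the plant gives $X\le\frac\alpha2(|x_k|+\delta)+X/4$. By continuity,
$$|x(t)|\le\alpha(|x_k|+\delta)\qquad\text{on }[t_{3k},t_{3k}+T_k]. \tag{16}$$

The trajectory $\hat x$ predicted by the current model lies in the same ball. Let $\epsilon_k$ be the largest residual of that model on this interval. Subtracting the two integral equations gives $\|x-\hat x\|_\infty\le T_k\epsilon_k+\frac14\|x-\hat x\|_\infty$. By the last bound in (8), a miss therefore implies
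$$\epsilon_k>\lambda|x_k|/(16\kappa). \tag{17}$$

On frame $k$, define $V(t):=e^{-\lambda(t-t_{3k})/2}|x_k|_S$, using the current $S$. Then $|x(t)|\le2\alpha(V(t)+\delta)$. The function $V$ can jump upward only at the end of a miss. Its values $V^-$ and $V^+$ before and after that time satisfy
$$V^+\le b(V^-+\delta),\qquad V^-/\kappa\le|x_k|\le2V^-,\qquad b:=2\kappa\alpha. \tag{18}$$

*Counting misses.* Let $N_0:=\bar s(2+5\nu/4)$. We claim that for each $M\ge1$ there is $C_M\ge1$ with this property: if $\varrho>0$ and $\varrho\ge C_M\delta$, then at most $N_0$ misses have $V^-\in[\varrho,M\varrho]$.

Take $N$ such misses in chronological order. Let $\varphi_j$ be the vector stored at the $j$-th one, and let $E_j:=[\hat A\ \hat B]-[A\ B]$ for the model used during it. The true plant has residual at most $\delta$ on every pair. Each selected model thus has residual at most $\delta$ on the pairs stored before its selection. By (17) and (18), for large $C_M$,
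$$|E_j\varphi_i|\le2\delta\quad(i<j),\qquad|E_j\varphi_j|\ge\beta:=\frac{\lambda\varrho}{32\kappa^2}.$$
If $\delta=0$, the $\varphi_j$ are linearly independent, so $N\le\bar s$.

For $\delta>0$, we use the determinant exchange argument of barycentric spanners [14]. Let $\bar E\ge1$ bound $\|E_j\|$ uniformly over $\mathcal F$, and let $e_i$ be the standard basis vectors. Let $\Delta_j$ be the largest absolute determinant of $\bar s$ vectors chosen from
$$\tfrac{2\delta}{\bar E}e_1,\ \dots,\ \tfrac{2\delta}{\bar E}e_{\bar s},\ \varphi_1,\ \dots,\ \varphi_{j-1}.$$
Expand $\varphi_j$ in a maximizing basis. The matrix $E_j$ maps each basis vector to a vector of norm at most $2\delta$. Some coefficient therefore has modulus at least $\Gamma:=\beta/(2\bar s\delta)$. Exchanging that basis vector for $\varphi_j$ gives $\Delta_{j+1}\ge\Gamma\Delta_j$. By Hadamard's inequality,
$$\Gamma^N\le\max\Big\{1,\ \frac{\bar E}{2\delta}\max_j|\varphi_j|\Big\}^{\bar s}.$$

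By (16) and the bound on $u$, $|\varphi_j|\le C'\varrho(1+\varrho)^{5\nu/4}$. Also, $\varrho$ is a fixed multiple of $\delta\Gamma$, and $\delta\le\bar\delta$. For $\Gamma\ge1$, the right side is thus at most $(C''\Gamma^{1+5\nu/4})^{\bar s}$. Here $C'$ and $C''$ may depend on $M$, but not on $\varrho$ or $\delta$. Choosing $C_M$ so that $\Gamma\ge\max\{2,C''\}$ gives $N\le N_0$.

*Conclusion.* Put $P:=(2b)^{N_0+1}$ and $M:=2P^2$, and fix $T_*$ with $2P^2e^{-\lambda T_*/2}<1$. Let $\varrho>0$ with $\varrho\ge C_M\delta$. We establish two facts.

First, $V(t')\le\varrho$ implies $V\le P\varrho$ from $t'$ on. Otherwise, consider the first jump above $P\varrho$. Among the jumps up to and including it, take the last one with $V^-\le\varrho$. That jump ends at or below $2b\varrho$. It is followed by at most $N_0$ upward jumps, each by a factor at most $2b$. So $P\varrho$ is not exceeded, a contradiction.

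Second, $V(t')\le2P\varrho$ implies $V\le P\varrho$ from $t'+T_*$ on. Indeed, the first fact gives $V\le M\varrho$ after $t'$. If $V>\varrho$ throughout $[t',t'+T_*]$, then
$$V(t'+T_*)\le2P\varrho\,(2b)^{N_0}e^{-\lambda T_*/2}<\varrho,$$
which is impossible. So $V\le\varrho$ somewhere in this interval, and the first fact applies.

Apply these facts successively with $\varrho=\max\{C_M\delta,2^{-i}V(0)\}$ for $i=0,1,\dots$; the case $\delta=V(0)=0$ is trivial. We obtain
$$V(t)\le P\max\{C_M\delta,\ 2^{1-t/T_*}V(0)\}.$$
This holds over any finite number of frames. It bounds $|x_k|$ by a constant times $|x(0)|+\bar\delta$, which proves (a) and excludes an accumulation of updates. Item (b) follows. ∎

### 4.4. Discussion

*Comparison with emulation.* The controller stores two future input values, so it is not a static feedback of the latest sample. The ellipsoid $\mathbb B_R$ is invariant at the starts of frames. Within a frame, the state is only guaranteed to lie in $\mathbb B_{1.2R}$, whereas [1] has invariance at all times.

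*Scope of optimality.* Theorem 2 is a worst-case statement. Particular plants can allow longer inter-event times, and (5) can exceed our bound for a particular plant and ellipsoid. We do not know whether the exponent $5/4$ is optimal for $p=2$, or whether (7) is optimal when only first derivatives are bounded.

*Computation.* Theorem 1 requires solving (9) once per frame, by an iteration with contraction factor below $0.15$. The refit in Theorem 3 is in general nonconvex, and the number of stored pairs can grow under persistent disturbances.

## 5. Examples

The bounds below are evaluated from the formulas, not from simulations.

### 5.1. A polynomial system

For $\dot x_1=-x_1+x_1^2x_2$, $\dot x_2=u$, the design in [1] certifies a bounded ellipse. For any diagonal $S\succ0$, the subspace in (3) is $\{x_2=0\}$, where $f(x)=-x$. So (3) holds with $\lambda=1$ and $R=\infty$. From the same data, Theorem 1 gives global exponential stability, with inter-event times at least $c(1+|x(0)|)^{-5/2}$.

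### 5.2. Inverted pendulum

Take $\dot x_1=x_2$ and $\dot x_2=9.8\sin x_1-0.01x_2+u$, with $\zeta=(x_1,x_2,\sin x_1)$ and the gain $K=[-35.7625\ \ {-7.4219}\ \ {-9.6214}]$ of [1]. Let $|x|_S$ be the Euclidean norm of $(3x_1,\ x_2+3.4x_1)$. Up to scaling and rounding, this is the metric used there.

In these coordinates,
$$Df=\begin{bmatrix}-3.4&3\\\gamma_1&3.39\end{bmatrix},\qquad DF=\begin{bmatrix}-3.4&3\\\gamma_2&-4.0319\end{bmatrix},$$
with $\gamma_1\in[-7.11,-0.57]$ and $\gamma_2\in[-7.42,-7.29]$. Both Frobenius norms are below $10$. By Gershgorin's theorem, the symmetric part of $DF$ is below $-I$.

Hence $\lambda=1$ is admissible, $L_1\le10$ and $T_b\ge0.01$ everywhere. Theorem 1 gives a global minimum inter-event time of $1/300\approx3.3\cdot10^{-3}$. The two policies of [1] guarantee $6.8\cdot10^{-5}$ and $8.4\cdot10^{-5}$.

## 6. Concluding remarks

Cancelling two moments of the actuated part of the state leaves a sampling error of fourth order. The plant (13) shows that an error of this order cannot be avoided in general. For polynomial plants of degree $p\ge3$ satisfying (3) globally, the best worst-case inter-event time from states of size $R$ is therefore of order $R^{-5(p-1)/4}$. Under Assumption 3, noise does not worsen this order. Output feedback, online measurement noise and a convex refitting step remain open.
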